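# How Small a Majority Suffices for Arbitrarily Accurate Aggregation in Byzantine SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Stochastic Gradient Descent (SGD), a scheme has the Arbitrary Aggregation Accuracy (AAA) property if its gradient estimate converges to the true gradient as the number $n$ of workers grows, with a fixed load per worker. Maurer (OPODIS 2021) obtained this property when a fixed fraction of the workers, below one half, is Byzantine.

We determine how close to one half one can go. Let $t$ bound the number of Byzantine workers, and let $\Delta=n-2t\ge1$. The Byzantine set is independent of the server's random choices, but its members see all messages. With one round of communication per step, AAA is achievable if and only if $\Delta/\sqrt n\to\infty$. For large $n$ and $\Delta\le n/8$, the optimal worst-case mean squared error, over datasets with bounded true gradient and bounded variance, is $\Theta(\ln Q/Q)$, where $Q=\max(6,\Delta^2/n)$. With two rounds, and the same Byzantine set in both, a majority of a single worker suffices. We give a two-round scheme with error $O(\ln n/n)$ on these datasets, and prove that this is optimal for two rounds when $\Delta\le n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.

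**Keywords and phrases** distributed machine learning, Byzantine failures, optimal resilience, lower bounds

## 1 Introduction

In distributed SGD, a *parameter server* asks several *workers* to evaluate gradients on small batches of data, and combines their answers. Some workers may be *Byzantine*: they collude and return whatever does the most harm. The server would like its estimate to improve with the number of workers nonetheless.

Several defenses are known. In [3] and [14], the mean is replaced by a robust statistic, but a constant fraction of Byzantine workers still causes a constant error. In [4], the gradient is recovered exactly by giving each data element to $2t+1$ workers. In [8] and [13], this number is reduced to $t+1$, using interaction and some gradient evaluations by the server. In [5], further replicas are requested once a fault is detected, and detection uses $t+1$ replicas. When $t$ is close to $n/2$, such replication leaves only a constant speedup.

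Random assignment is much cheaper. In [11], random groups of logarithmic size vote on their batches, and the analysis covers a small constant fraction of Byzantine workers. In [10], Maurer defines the AAA property and proves it for the Compass scheme, where about $\sqrt n$ random groups of about $\sqrt n$ workers vote. That proof covers every fixed fraction $f<1/2$.

### The margin of the correct workers

We call $\Delta=n-2t$ the *margin*. A fixed fraction $f<1/2$ means a margin linear in $n$. Yet a vote among all workers only requires $\Delta\ge1$. Can the hypothesis of [10] be weakened to $n\ge2t+1$?

Compass itself fails when $\Delta=O(n^{3/4})$ (see Section 4). Larger groups do better, but this does not settle the question. A scheme may also use overlapping batches, compare workers across groups, or mix very different levels of replication.

### Our contribution

We answer the question for all schemes with one or two rounds per gradient step, in the model of Section 2. Error rates refer to the worst case over *normalized* datasets, whose true gradient and batch variance are bounded by 1. Let $Q=\max(6,\Delta^2/n)$.

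- **The threshold for one round.** AAA is achievable if and only if $\Delta/\sqrt n\to\infty$ (Theorem 4).
- **The rate for one round.** For $n\ge384$ and $\Delta\le n/8$, the optimal mean squared error is $\Theta(\ln Q/Q)$ (Theorem 7). The constants depend neither on the batch size nor on the dimension. When $\Delta=O(\sqrt n)$, the whole system is thus worth only a constant number of correct workers.
- **Two rounds.** If the Byzantine set is the same in both rounds, a scheme that we call Appeal has the AAA property for every $\Delta\ge1$, with error $O(\ln n/n)$ (Theorem 3). No two-round scheme has a better order of error when $\Delta\le n^{1-\varepsilon}$, for fixed $\varepsilon>0$ (Theorem 8).

Section 2 gives the model. Section 3 presents the schemes, and Section 4 analyzes them. Section 5 contains the lower bounds, and Section 6 concludes.

### Remarks and clarifications

- The one-round upper bound is just Compass with a different number of groups, as in [11] for linear margins. Our contributions are the lower bounds and Appeal.
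- Appeal keeps no state between gradient steps, and its server evaluates no gradient.
- Setting aside equally many workers from both sides of a dispute is a classical idea from fault diagnosis and player elimination [1, 6]. Appeal combines it with random groups, and puts the workers it sets aside to use.
- Our lower bounds use the two-point method [12] and symmetric lies, as in the symmetrization attack of [8]. The scale $\sqrt n$ is familiar from jury theorems [2]. The main technical step is Lemma 6, an approximate form of the sequential coupling used for domination by product measures (see e.g. [9]).

## 2 Preliminaries

### 2.1 Setting

We consider one gradient step. The dataset has $m$ elements, whose gradients at the current parameters are $g_1,\dots,g_m\in\mathbb R^d$. The true gradient is $G=\frac1m\sum_j g_j$.

Let $M\ge1$ be the batch size. A *random pick* $Z$ is a list of $M$ independent uniform indices, and $V(Z)$ is the mean of the corresponding gradients. The batch variance is

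$$\sigma^2=\frac{\mathbb E\|V(Z)-G\|^2}{d}=\frac1{Mmd}\sum_{j=1}^m\|g_j-G\|^2 .$$

A dataset is *normalized* if $\sigma\le1$ and $\|G\|_\infty\le1$.

### 2.2 Aggregation schemes

In each round of a *$k$-round scheme*, the server assigns at most $M$ indices to each worker, and correct workers return the corresponding gradients. The assignment may depend on the server's random coins and on earlier answers. After round $k$, the server outputs a vector $A_n$. It knows $n,t,m,M,d$, but evaluates no gradient itself.

Our lower bounds let workers return their gradients separately, and our attacks only alter the values of these gradients. The bounds therefore also cover workers that return a mean or any other encoding. In our own schemes, a worker returns at most one batch mean per round.

### 2.3 Failure model

At most $t<n/2$ workers are Byzantine. Their set $B$ may be random and may depend on the dataset. It is independent of the server's coins, and does not change during the step. Byzantine workers know the dataset, see all messages sent so far (including the assignments of the current round), and answer arbitrarily. A missing answer counts as the null vector.

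Throughout the paper,

$$\Delta=n-2t,\qquad Q=\max(6,\Delta^2/n),\qquad \gamma=\sqrt{Q/n}.$$

### 2.4 The AAA property and the aggregation error

Fix $M$ and a sequence $t=t(n)$. Following [10], a scheme has the *AAA property* if, for every dataset, the supremum over adversaries of $\mathbb E\|A_n-G\|$ tends to 0 as $n\to\infty$.

The *aggregation error* $\lambda_n$ is the supremum over adversaries of $\mathbb E\|A_n-G\|^2/d$. For given $n,t,M,d$, the optimal error with $k$ rounds is

$$\lambda^*_k=\sup_m\ \inf_{k\text{-round schemes}}\ \sup_{\text{normalized datasets of size }m}\lambda_n .$$

We use two standard inequalities. By Hoeffding's inequality [7], the mean of $s$ values in $[0,1]$, drawn independently or without replacement, exceeds its expectation by $x$ or more with probability at most $e^{-2sx^2}$. The same holds in the other direction. By Pinsker's inequality [12], total variation distance and Kullback–Leibler divergence satisfy $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. We also use

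$$\mathrm{KL}\big(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y)\big)\le\frac{(x-y)^2}{y(1-y)}.\tag{1}$$

## 3 Our aggregation schemes

### 3.1 Definitions

Let $N\le n$ be a number of groups.

- A *random split* is a uniformly random partition of all the workers into groups $W_1,\dots,W_N$ whose sizes differ by at most one. Each size is at least $n/(2N)$.
- $Maj$ returns the vector sent by a strict majority of a given set of workers, or the null vector if there is none.
- $Cut(V,x)$ is the projection of $V$ on the cube $[-x,x]^d$.
- A *camp* of $W_i$ is the set of all its workers that sent a given vector in the first round, provided that this set has more than $\frac25|W_i|$ members. A group has at most two camps. It is *disputed* if it has two.

### 3.2 Description of the aggregation schemes

Both schemes start like Compass. The server draws a random split and independent random picks $Z_1,\dots,Z_N$, and asks each worker of $W_i$ for $V(Z_i)$. It then determines vectors $U_1,\dots,U_N$ as described below, and outputs

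$$A_n=Cut\Big(\frac1N\sum_{i=1}^N U_i,\ \sqrt N\Big).$$

**Vote (one round).** Let $N=\max(1,\lfloor Q/(12\ln Q)\rfloor)$, and let $U_i$ be the result of $Maj$ on $W_i$.

**Appeal (two rounds).** Let $N=\max(1,\lfloor n/(300\ln n)\rfloor)$. After the first round:

1. If $W_i$ has exactly one camp, $U_i$ is the vector of that camp. Let $i_1<\dots<i_\ell$ index the disputed groups. If there are none, Steps 2 to 4 are skipped.
2. In each camp of each disputed group $W_i$, the server selects a *jury* of exactly $\lfloor\frac25|W_i|\rfloor+1$ workers. All the workers that belong to no jury form the *assembly*.
3. In the second round, the assembly is asked for $V(Z_{i_1})$. Simultaneously, for each $h<\ell$, both juries of $W_{i_h}$ are asked for $V(Z_{i_{h+1}})$.
4. $U_{i_1}$ is the result of $Maj$ on the assembly's answers. For $h=1,\dots,\ell-1$, the server finds the jury of $W_{i_h}$ whose first answer was $U_{i_h}$. It sets $U_{i_{h+1}}$ to the result of $Maj$ on the second answers of that jury.

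Any $U_i$ left undefined is the null vector.

### 3.3 Detailed explanation

**General idea.** When $\Delta=1$, about half of the groups may have a Byzantine majority. However, to contest the result of a group, the adversary must put most of that group's Byzantine workers in the false camp. The true camp is then mostly correct. Hence, settling one dispute yields a reliable jury, which can settle the next one.

**Step-by-step description.** Step 1 accepts the uncontested results. In Step 2, the two juries of a group have equal sizes, so that the assembly keeps a correct majority. In Step 3, the server does not yet know which juries are reliable, so it employs all of them. This lets it follow the entire chain in Step 4 without further communication.

## 4 Analysis

▶ **Lemma 1.** *Assume that $\|G\|_\infty\le\sqrt N$. If, for every adversary, $U_i=V(Z_i)$ for all $i$ with probability at least $1-N^{-2}$, then $\lambda_n\le(\sigma^2+4)/N$.*

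**Proof.** Projecting on a cube that contains $G$ does not increase the distance to $G$. So the executions where all $U_i$ are right contribute at most $\mathbb E\|\frac1N\sum_iV(Z_i)-G\|^2/d=\sigma^2/N$. In the others, each coordinate is wrong by at most $2\sqrt N$. They contribute at most $4N\cdot N^{-2}$. ◀

▶ **Lemma 2.** *If more than $\frac25$ of the workers of each group are correct, then Appeal obtains $U_i=V(Z_i)$ for all $i$.*

**Proof.** The correct workers of $W_i$ all belong to one camp, whose vector is $V(Z_i)$. Call it the true camp. This proves the claim for undisputed groups.

Let $W_i$ be disputed. Its other camp consists of more than $\frac25|W_i|$ Byzantine workers. The group has fewer than $\frac35|W_i|$ Byzantine workers in total, so the true camp has fewer than $\frac15|W_i|$. The jury of the true camp has more than $\frac25|W_i|$ members, and thus a strict majority of correct workers.

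The other jury has the same size and is entirely Byzantine. Together, the two juries contain at least as many Byzantine workers as correct ones. Therefore, correct workers outnumber Byzantine workers by at least $\Delta\ge1$ in the assembly, and $U_{i_1}=V(Z_{i_1})$.

Finally, if $U_{i_h}=V(Z_{i_h})$, Step 4 selects the jury of the true camp of $W_{i_h}$. Its majority answer is $V(Z_{i_{h+1}})$. The result follows by induction. ◀

▶ **Theorem 3.** *Let $n\ge2$ and $\Delta\ge1$. Vote and Appeal, with their respective values of $N$, satisfy $\lambda_n\le(\sigma^2+4)/N$ whenever $\|G\|_\infty\le\sqrt N$. Consequently,*

$$\lambda_1^*\le\frac{120\ln Q}{Q}\qquad\text{and}\qquad\lambda_2^*\le\frac{3000\ln n}{n}.$$

*Vote has the AAA property if $\Delta/\sqrt n\to\infty$. Appeal has it for every sequence $t(n)<n/2$.*

**Proof.** We check the hypothesis of Lemma 1. If $N=1$, the only group has a correct majority, and both schemes obtain $U_1=V(Z_1)$.

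Let $N\ge2$. Given $B$, each group is a uniform sample, of size at least $n/(2N)$, from a population whose correct fraction is at least $\frac12+\frac\Delta{2n}$.

For Vote, $N\ge2$ implies $Q=\Delta^2/n$. A given group lacks a strict correct majority with probability at most

$$\exp\Big(-\frac nN\cdot\frac{\Delta^2}{4n^2}\Big)=e^{-Q/(4N)}\le Q^{-3}\le N^{-3}.$$

For Appeal, a given group violates the hypothesis of Lemma 2 with probability at most $e^{-n/(100N)}\le n^{-3}\le N^{-3}$.

A union bound and Lemma 1 give the first claim. The bounds on $\lambda_k^*$ follow from $\max(1,\lfloor x\rfloor)\ge x/2$. For a fixed dataset, $N\to\infty$ implies that $\|G\|_\infty\le\sqrt N$ eventually, and then $\mathbb E\|A_n-G\|\le\sqrt{d\lambda_n}\to0$. ◀

For comparison, consider Compass, whose groups have size $N=\lfloor\sqrt n\rfloor$, with $t$ Byzantine workers and $\Delta=O(n^{3/4})$. The number of Byzantine workers in its first group is hypergeometric, with mean $N/2-O(\sqrt N)$ and variance $(1+o(1))N/4$. By the normal approximation, they form a strict majority with probability bounded away from 0. They can then drive every output coordinate to $\sqrt N$, so the expected error diverges.

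## 5 Lower bounds

In this section, all coordinates of a gradient are equal, and we identify the gradient with their common value. We also replace $A_n$ by the mean of its coordinates, which does not increase the error.

We write $\Omega_w$ for the set of elements assigned to worker $w$ in the first round, and $H_j$ for the set of workers assigned element $j$ in that round. The *view* of the server consists of its coins and all the answers.

### 5.1 The threshold for one round

▶ **Theorem 4.** *A one-round scheme with the AAA property exists if and only if $\Delta/\sqrt n\to\infty$. If this condition fails, then for every $m>M$, every one-round scheme violates AAA on some fixed dataset of $m$ gradients in $\{0,1\}$.*

**Proof.** Sufficiency is part of Theorem 3. Assume that $\Delta\le C\sqrt n$ for infinitely many $n$, and consider a large such $n$.

Since $\sum_j|H_j|\le nM$, some index $j$ satisfies $\mathbb E[n-|H_j|]\ge n/m$. Hence $n-|H_j|\ge n/(2m)$ with probability at least $1/(2m)$.

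Let $B$ be a uniformly random subset of the workers, independent of the coins. Let $B'$ be the symmetric difference of $B$ and $H_j$. For each value of the coins, $B'$ is uniform, so it is also independent of the coins. Consider two executions.

- All gradients are 0. If $|B|\le t$, the workers of $B$ are Byzantine, and pretend that $g_j=1$.
- All gradients are 0 except $g_j=1$. If $|B'|\le t$, the workers of $B'$ are Byzantine, and pretend that $g_j=0$.

In either execution, nobody is Byzantine if the set is too large. When both sets have size at most $t$, the two views coincide, because the workers reporting 1 are those of $B\cap H_j$ in both cases.

Both sizes are at most $t$ if

$$\Big||B\cap H_j|-\frac{|H_j|}2\Big|\le\sqrt n\qquad\text{and}\qquad|B\setminus H_j|\le\frac{n-|H_j|}2-\Big(\frac C2+1\Big)\sqrt n .$$

Given the coins, these events are independent. The first has probability at least $3/4$, by Chebyshev's inequality. When $n-|H_j|\ge n/(2m)$, the second has probability at least some $c(C,m)>0$, by the central limit theorem.

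The views therefore coincide with probability bounded away from 0, while the true gradients differ by $1/m$. So one of the two expected errors is bounded away from 0. Only $m+1$ datasets are involved, so one of them has such an error for infinitely many $n$. ◀

### 5.2 Two worlds

The two remaining lower bounds share a construction. Let $k\in\{1,2\}$, $0<p\le1/(2M)$ and $r>0$. Set

$$a=\sqrt{\frac M{2p}},\qquad\theta=\sqrt{\frac r{16\,nMp}},$$

and assume that $\theta\le1/2$.

Independently, each element is *marked* with probability $p$, *special* with probability $p\theta$, and ordinary otherwise. In *world 0*, the marked elements have gradient $a$. In *world 1*, the marked and the special elements have gradient $a$. All other gradients are 0.

An element $j$ is *light* if $|H_j|\le r$, and *heavy* otherwise. Let $S$ be the set of light special elements. Let $H(S)$ be the set of workers assigned an element of $S$ in the *last* round.

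The following *ideal execution* ignores which workers are Byzantine.

- Elements outside $S$ are always reported correctly.
- If $k=2$, all elements of $S$ are reported as 0 in the first round.
- In the last round, a uniformly random subset $L$ of $H(S)$ is drawn. Workers of $L$ exchange the values 0 and $a$ on all their elements of $S$. The other workers answer correctly.

We call the ideal execution *feasible* if, for every scheme, every $m$ and each world, some adversary produces a view within total variation distance $1/8$ of the ideal view. Here, the law of a view includes the randomness of the dataset.

▶ **Lemma 5.** *If the ideal execution is feasible, then $\lambda_k^*\ge r/(2^{12}n)$.*

**Proof.** Fix the server's coins. In the last ideal round, the workers that report $a$ on $S$ form the set $L$ in world 0, and $H(S)\setminus L$ in world 1. Both are uniform subsets of $H(S)$. All other reports on light elements follow the same rule in both worlds. Hence, the ideal view is obtained from the gradients of the heavy elements by the same random procedure in both worlds.

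There are at most $nM/r$ heavy elements. By (1), the divergence between the laws of their gradients is at most

$$\frac{nM}r\cdot\frac{(p\theta)^2}{p(1-p)}\le\frac{2nMp\theta^2}r=\frac18 .$$

So the ideal views are at distance at most $1/4$, and the real views at distance at most $1/2$.

Let $\mu_0=ap$, $\mu_1=ap(1+\theta)$ and $\delta=\mu_1-\mu_0$. Then $\delta^2=r/(32n)$. Guess the world by comparing $A_n$ with $(\mu_0+\mu_1)/2$. In some world $b$, this guess is wrong with probability at least $1/4$.

For large $m$, with probability at least $7/8$, at most a fraction $2p$ of the gradients are nonzero and $|G-\mu_b|\le\delta/4$. Such a dataset is normalized, since $\sigma^2\le2pa^2/M=1$ and $0\le G\le2pa=\sqrt{2Mp}\le1$.

Thus, with probability at least $1/8$, the dataset is normalized and $|A_n-G|\ge\delta/4$. Some normalized dataset therefore has error at least $\delta^2/128=r/(2^{12}n)$. ◀

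Our adversaries put each worker in $B$ independently with probability $q=\frac12-\gamma$. Since $\Delta\le\gamma n$, Hoeffding's inequality gives

$$P(|B|>t)\le e^{-\gamma^2n/2}=e^{-Q/2}<0.05.\tag{2}$$

When $|B|>t$, the adversary corrupts nobody. We describe the attacks without this exception, and add (2) to the total variation distance.

### 5.3 The optimal error with one round

In the ideal execution, half of $H(S)$ lies on average, although fewer than half of all workers are Byzantine. The adversary must therefore choose $S$ where $B$ happens to be dense, without changing the law of $S$. The sets $H_j$ may overlap arbitrarily, so they cannot be treated separately. The next lemma treats them all at once.

▶ **Lemma 6.** *Let $\gamma\le1/8$, and fix a one-round assignment. Let $S$ contain each element $j$ independently with probability $\eta_j\le1/2$, where $\eta_j=0$ if $|H_j|>r$. Given $S$, let $L$ be a uniform subset of $H(S)$. Then $(S,L)$ can be coupled with a set $B$, containing each worker independently with probability $q=\frac12-\gamma$, so that*

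$$P(L\not\subseteq B)^2\le10\,\gamma^2e^{64\gamma^2r}\sum_{w=1}^n\Big(\sum_{j\in\Omega_w}\eta_j\Big)^3 .$$

**Proof.** We enlarge $L$ twice, and show that the resulting set has almost the law of $B$.

Given $S$, draw independent bits $Y_1,\dots,Y_n$, where $Y_w$ has mean $\frac12$ if $w\in H(S)$, and mean $\frac12-2\gamma$ otherwise. We may take $L=\{w\in H(S):Y_w=1\}$. Let

$$\pi_w=P(w\in H(S)\mid Y_1,\dots,Y_{w-1}).$$

Given $Y_1,\dots,Y_{w-1}$, the bit $Y_w$ has mean $y_w=q+\gamma(2\pi_w-1)$.

Define bits $Y'_w\ge Y_w$ as follows. If $y_w<q$ and $Y_w=0$, set $Y'_w=1$ with probability $(q-y_w)/(1-y_w)$, using fresh randomness. In all other cases, set $Y'_w=Y_w$. Given all earlier bits of both sequences, $Y'_w$ has mean $\max(y_w,q)$.

By the chain rule, (1) and Jensen's inequality,

$$\mathrm{KL}\big(Y'\,\|\,\mathrm{Ber}(q)^{\otimes n}\big)\le\frac{\gamma^2}{q(1-q)}\sum_w\mathbb E\big[\max(2\pi_w-1,0)^2\big]\le5\gamma^2\sum_w\mathbb E[\pi_w^3].\tag{3}$$

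The last step uses $q(1-q)\ge1/5$ and $2\pi_w-1\le\pi_w^2\le1$.

We now bound these third moments. For $\eta_j>0$, let $\rho_j=P(j\in S\mid Y,\,S\setminus\{j\})$. Given $S\setminus\{j\}$, the presence of $j$ in $S$ only affects the bits of $H_j\setminus H(S\setminus\{j\})$, and there are at most $r$ such bits. Their likelihood ratio $\Lambda_j$ has a factor $(1-4\gamma)^{-1}$ for each 1, and a factor $(1+4\gamma)^{-1}$ for each 0. By Bayes' rule,

$$\rho_j=\frac{\eta_j\Lambda_j}{1-\eta_j+\eta_j\Lambda_j}\le2\eta_j\Lambda_j .$$

When $j\in S$, these bits are independent and fair. Each factor then has mean square

$$\frac{1+16\gamma^2}{(1-16\gamma^2)^2}\le e^{64\gamma^2},$$

because $16\gamma^2\le1/4$. Therefore,

$$\mathbb E[\rho_j^3]=\mathbb E[\mathbf 1_{j\in S}\,\rho_j^2]\le4\eta_j^3e^{64\gamma^2r}.$$

A union bound gives $\pi_w\le\sum_{j\in\Omega_w}\mathbb E[\rho_j\mid Y_1,\dots,Y_{w-1}]$, with $\rho_j=0$ when $\eta_j=0$. By the inequalities of Minkowski and Jensen,

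$$\mathbb E[\pi_w^3]\le4e^{64\gamma^2r}\Big(\sum_{j\in\Omega_w}\eta_j\Big)^3 .$$

Insert this in (3) and apply Pinsker's inequality. The squared total variation distance between $\{w:Y'_w=1\}$ and $B$ is then at most the claimed bound. Since $L\subseteq\{w:Y'_w=1\}$, a maximal coupling of these two sets proves the lemma. ◀

▶ **Theorem 7.** *For all $M,d\ge1$, $n\ge384$ and $1\le\Delta\le n/8$,*

$$2^{-20}\,\frac{\ln Q}Q\le\lambda_1^*\le120\,\frac{\ln Q}Q .$$

**Proof.** The upper bound is in Theorem 3. For the lower bound, the hypotheses give $\gamma\le1/8$. Choose

$$p=\frac1{2M},\qquad r=\frac{\ln Q}{256\gamma^2}.$$

Then $\theta^2=\ln Q/(2048\,Q)\le1/4$ and $e^{64\gamma^2r}=Q^{1/4}$. We show that the ideal execution is feasible.

Condition on the assignment and on the gradients. In both worlds, elements belong to $S$ independently, with probabilities $\eta_j\le\theta$.

- In world 0, $\eta_j=p\theta/(1-p)\le\theta/M$ for light elements with gradient 0, and $\eta_j=0$ otherwise. Thus $\sum_{j\in\Omega_w}\eta_j\le\theta$.
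- In world 1, $\eta_j=\theta/(1+\theta)$ for light elements with gradient $a$, and $\eta_j=0$ otherwise. Thus $\sum_{j\in\Omega_w}\eta_j\le\theta K_w$, where $K_w$ counts the nonzero gradients in $\Omega_w$. Over the random dataset, $K_w$ is binomial with mean $\mu\le1$, so $\mathbb E[K_w^3]\le\mu+3\mu^2+\mu^3\le5$.

Apply Lemma 6 to each assignment and dataset. The law of $B$ is the same in all these couplings. The adversary can therefore draw $B$ first, independently of the coins and of the dataset. Once it sees the assignment, it draws $(S,L)$ from their conditional law given $B$. If $L\subseteq B$, it performs the ideal lies. Otherwise, it answers correctly.

Averaging over assignments and datasets with Jensen's inequality, we get, in both worlds,

$$P(L\not\subseteq B)^2\le50\,\gamma^2n\,Q^{1/4}\theta^3=\frac{50\,(\ln Q)^{3/2}}{2048^{3/2}\,Q^{1/4}}<0.05^2 .$$

Indeed, $(\ln Q)^{3/2}Q^{-1/4}$ is maximal at $\ln Q=6$, where it is below 4. With (2), the real and ideal views are at distance less than $1/8$. Lemma 5 gives $\lambda_1^*\ge r/(2^{12}n)=2^{-20}\ln Q/Q$. ◀

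### 5.4 The optimal error with two rounds

Appeal exploits the disputes of the first round. The following attack therefore creates none. In the first round, it lies only on elements held entirely by Byzantine workers. It starts disputes in the second round, when the server can no longer follow them up.

▶ **Theorem 8.** *For all $M,d\ge1$, if $\gamma\le1/256$, then*

$$\lambda_2^*\ge2^{-15}\,\frac{\ln(1/\gamma)}n .$$

*In particular, for every fixed $\varepsilon>0$ and $1\le\Delta\le n^{1-\varepsilon}$, we have $\lambda_2^*=\Theta(\ln n/n)$ as $n\to\infty$, with constants that depend only on $\varepsilon$.*

The proof is given in the appendix.

## 6 Conclusion

We determined how far the majority hypothesis behind the AAA property can be weakened. With one round, a margin much larger than $\sqrt n$ is necessary and sufficient. With two rounds and a Byzantine set that is fixed during the step, a margin of one is enough. On normalized datasets, two rounds with $n=2t+1$ reach the same order of error, $\ln n/n$, as the best one-round scheme with 45% of Byzantine workers.

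We did not optimize the constants. We also did not study small margins with three or more rounds, or with a Byzantine set that changes between the rounds of a step.

## A Appendix

**Proof of Theorem 8.** We use the construction of Section 5.2 with $k=2$ and

$$u=\gamma^{-1/2},\qquad p=\frac u{nM},\qquad r=\frac{\ln(1/\gamma)}8 .$$

Since $\gamma^2n=Q\ge6$, we have $u^2/n\le\gamma/6$. In particular, $p\le1/(2M)$. Since $u=e^{4r}$ and $q\ge1/e$,

$$\theta=\frac{\sqrt r}4\,e^{-2r}\le\frac{e^{-r}}4\le\min\Big(\frac12,\,q^r\Big).$$

By Lemma 5, it suffices to prove feasibility.

*Two estimates on the ideal execution.* Given the coins and the first-round answers, each element belongs to $S$ with probability at most $p\theta/(1-p)\le p$. The second assignment is determined by this information. So each worker belongs to $H(S)$ with conditional probability at most $Mp=u/n$.

Let $T$ be the set of workers assigned a light marked element in the first round. This set is also determined by the coins and the first-round answers, and $\mathbb E|T|\le nMp=u$. Thus, in both worlds,

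$$\mathbb E|H(S)|\le u\qquad\text{and}\qquad P(T\cap H(S)\ne\emptyset)\le u^2/n.\tag{4}$$

*World 0.* The adversary draws $S$ from its conditional law given the first assignment and the gradients, independently of $B$. It answers correctly in the first round, as the ideal execution does in this world.

In the second round, it takes $L=B\cap H(S)$. So far, nothing has depended on $B$. Hence each worker of $H(S)$ joins $L$ independently, with probability $\frac12-\gamma$ instead of $\frac12$. By (4), the distance to the ideal view is at most $\gamma u$.

*World 1, first round.* The probability that some worker is assigned two elements with nonzero gradients is at most

$$\frac n2\big(Mp(1+\theta)\big)^2\le\frac{2u^2}n .$$

In that case, the adversary gives up and answers correctly. Otherwise, the sets $H_j$ of the light elements with nonzero gradient are pairwise disjoint.

For each such element $j$, if $H_j\subseteq B$, the adversary puts $j$ in $S$ with probability

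$$\frac\theta{1+\theta}\,q^{-|H_j|}\le1,$$

using fresh randomness. If $H_j\not\subseteq B$, it leaves $j$ out. By disjointness, these elements join $S$ independently with probability $\theta/(1+\theta)$, exactly as in the ideal execution. All first-round holders of elements of $S$ are Byzantine, and they report 0 on these elements.

*World 1, second round.* If $T\cap H(S)\neq\emptyset$, the adversary gives up. Otherwise, each worker of $H(S)$ is of one of two kinds.

- It held an element of $S$ in the first round. It is then Byzantine, and joins $L$ according to a fresh fair coin.
- It held no light element with nonzero gradient in the first round. It then joins $L$ if and only if it belongs to $B$.

The choice of $S$ did not examine the workers of the second kind. Given the coins, the gradients and $S$, they therefore belong to $B$ independently with probability $\frac12-\gamma$. The conditional law of $L$ is thus within distance $\gamma|H(S)|$ of the uniform law. All workers of $L$ are Byzantine, and they perform the ideal lies. By (4), the distance to the ideal view is at most $3u^2/n+\gamma u$.

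*Conclusion.* Adding (2), the distance in either world is at most

$$0.05+\frac\gamma2+\sqrt\gamma<\frac18 .$$

Lemma 5 gives $\lambda_2^*\ge r/(2^{12}n)=2^{-15}\ln(1/\gamma)/n$. If $\Delta\le n^{1-\varepsilon}$, then $1/\gamma\ge\min(n^\varepsilon,\sqrt{n/6})$, and Theorem 3 provides the matching upper bound. ◀
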